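# Optimal Lossless Sketches of Pruned Layers via Coprime Fourier Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned $p\times p$ layer $X$ with at most $j$ nonzeros in each row and column can be stored as a small dense matrix $AXB^\top$. Guha, Dubey and Huo (2023) do this with random matrices of $O(\sqrt{jp}\log p)$ rows, which work for each fixed $X$ with high probability. We ask whether one explicit pair, with no logarithmic loss, can be efficiently decoded on every pruned layer. It can: append a zero column to $X$ and keep the lowest $m\times m$ Fourier coefficients, where $m=\lceil 3\sqrt{jp}\rceil$. We also find the exact minimum over all pairs $A,B$, which is $\lceil\sqrt{2jp}\rceil$ when $p\ge 8j$.

Our main theorem treats tensors of every order and all support patterns. If any Kronecker sketch is lossless on a *known* support, then a low-pass Fourier sketch with coprime lengths, larger by a factor depending only on the order, recovers the tensor *without knowing* the support. Recovery takes polynomially many arithmetic operations.

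## 1 Introduction

Pruning replaces the weight matrices of a trained network by sparse ones. Guha et al. (2023) study the generalization of the pruned network through sketches $Y=AXB^\top$ of its layers, where $A$ and $B$ have $m\ll p$ rows. They treat $X\mapsto Y$ as one-to-one on matrices with few nonzeros in each row and column. The theorem they invoke, due to Dasarathy et al. (2013), guarantees less. It says that each fixed $X$ is recovered with high probability over $A$ and $B$ once $m$ is of order $\sqrt{jp}\log p$.

For vectors, an ideal sketch is classical. The first $2s$ Fourier coefficients determine every $s$-sparse vector, and Prony's method finds it. *Is there a two-sided counterpart that is explicit, lossless on all pruned layers at once, efficiently decodable, and as small as parameter counting allows?*

The obvious candidate fails. Suppose $A=B$ consists of the first $m$ rows of the $p$-point Fourier matrix and $X$ is diagonal. Then $Y_{ab}$ depends only on $a+b$, so even $j=1$ requires $m>p/2$. The trouble is that the diagonal lies on a curve of low degree. We show that when the two Fourier lengths are coprime, such concentration can occur only along rows and columns.

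**Contributions.** We give an explicit sketch of side $\lceil3\sqrt{jp}\rceil$ with a deterministic decoder (Theorem 5.2). A binary version derandomizes the sketch of Dasarathy et al. and works for all matrices simultaneously (Corollary 5.3). We determine the smallest lossless square sketch exactly, for all $p$ and $j$ (Theorem 5.4). Finally, we prove an uncertainty principle for arrays with pairwise coprime side lengths (Theorem 6.2). It shows that Fourier sketches are optimal up to a constant for every support pattern, every sketch shape and every fixed tensor order (Theorem 6.3).

## 2 Related Works

### 2.1 Sketching and Prony's Method

Dasarathy et al. (2013) use $\ell_1$ minimization and leave sharp bounds for rectangular matrices and tensors to future work. Graia (2026) recovers sparse matrices deterministically from logarithmically many two-sided sketches of different shapes. Diederichs et al. (2021) determine arbitrary sparse measures from frequencies in a hyperbolic cross, which is not a product set and costs logarithmic factors. Our decoder is the multivariate Prony method (Kunis et al., 2015), known in coding theory as decoding with an error-correcting pair (Pellikaan, 1992). Our contribution is to prove that it succeeds on a box of optimal size.

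### 2.2 Product Codes and Rigidity

The closest results concern *product expansion* of Reed–Solomon codes. For two factors, $\rho$-product expansion implies that the corresponding sketch is injective when $j<\rho p/2$. Bafna and Vyas proved product expansion for two subgroups of coprime orders (see Gay and Jeronimo, 2026, §1.5). Gay and Jeronimo (2026) and Chen et al. (2026) proved it in every dimension for norm-one grids in characteristic two. Chattopadhyay et al. (2026) use complex Fourier matrices to analyze random codes.

These theorems are stated for $m/p$ bounded below, with constants that depend on that bound. Sketching calls for $m/p\to0$. Our constants depend on neither the array dimensions nor the sketch dimensions, and our condition matches the necessary one on flats of every dimension.

Generic two-sided sketches are dual to bipartite rigidity (Brakensiek et al., 2024). Under this duality, Theorem 5.4 is a bipartite counterpart of a conjecture of Krivelevich et al. (2024). The case of a single diagonal support corresponds to the crown graphs of Bernstein et al. (2018).

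### 2.3 Algebraic Techniques

Intersecting a variety with a Galois twist of itself is a standard way to count its torsion points (Beukers and Smyth, 2002). Amoroso and Viada (2009) compare Hilbert functions to carry out a related descent in higher dimensions. Gay and Jeronimo (2026) combine polynomial closures and rank estimates with a Frobenius map whose invariant varieties are axis-parallel flats. We use all of these ideas. Our extremal choice of a variety is in the spirit of Walsh (2020), our use of matroid partition follows Nagel and Trok (2020), and Lemma 5.1 is an elementary argument of the type of Reider (1988).

## 3 Preliminary

### 3.1 Notation

Fix an order $t\ge2$. A *Kronecker sketch of shape* $\mathbf m=(m_1,\dots,m_t)$ sends a $p_1\times\dots\times p_t$ array $X$ to $(A_1\otimes\dots\otimes A_t)X$, where $A_i$ is an $m_i\times p_i$ matrix. For $t=2$ this is $A_1XA_2^\top$. A matrix is *$j$-distributed* if each row and column has at most $j$ nonzeros. We impose no condition on its diagonal.

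Let $K$ be an algebraically closed field. We label the indices in direction $i$ by a set $\Omega_i\subset K$ of $p_i$ distinct nodes. Arrays are then functions on the grid $G=\Omega_1\times\dots\times\Omega_t$. The *moment sketch* of shape $\mathbf m$ is
$$Y_e=\sum_{z\in G}X(z)\,z_1^{e_1}\cdots z_t^{e_t},\qquad 0\le e_i<m_i .$$
It is the Kronecker sketch whose factors are Vandermonde matrices.

Write $v(z)=(z^e)_{0\le e_i<m_i}$. We call $Z\subset G$ *$\mathbf m$-independent* if the vectors $v(z)$, $z\in Z$, are linearly independent. A scalar $m$ stands for the shape $(m,\dots,m)$.

### 3.2 The Counting Bound

A *flat* with free set $I\subset[t]$ is obtained by fixing all coordinates outside $I$. Points and the whole space are flats.

**Definition 3.1.** Let $n_1,\dots,n_t$ be positive integers. A set $Z\subset G$ is *$\mathbf n$-spread* if every flat with free set $I$ contains at most $\prod_{i\in I}n_i$ points of $Z$.

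**Lemma 3.1.** *If some Kronecker sketch of shape $\mathbf n$ is injective on the arrays supported in $Z$, then $Z$ is $\mathbf n$-spread.*

*Proof.* The columns of $A_1\otimes\dots\otimes A_t$ indexed by a flat share their factors outside $I$. They therefore span a space of dimension at most $\prod_{i\in I}n_i$. ∎

### 3.3 Preliminary Assumption

**Assumption 3.1.** For each $i<t$, some automorphism $\sigma_i$ of $K$ squares every element of $\Omega_i$ and fixes every element of $\Omega_l$ for all $l\ne i$.

The assumption concerns only the nodes, which we are free to choose.

**Lemma 3.2.** *After reordering the coordinates, Assumption 3.1 holds in both of the following cases.*

1. *(Fourier grids.) $K=\mathbb C$ and $\Omega_i$ consists of $q_i$-th roots of unity, with the $q_i$ pairwise coprime.*
2. *(Binary grids.) $K=\overline{\mathbb F}_2$ and $\Omega_i\subset\mathbb F_{2^{k_i}}$, with the $k_i$ pairwise coprime.*

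*Proof.* In the first case at most one $q_i$ is even, and we put it last. For $i<t$, choose $c\equiv2\pmod{q_i}$ with $c\equiv1\pmod{q_l}$ for $l\neq i$. The automorphism $\zeta\mapsto\zeta^c$ of the $(q_1\cdots q_t)$-th cyclotomic field extends to $\mathbb C$. In the second case use $x\mapsto x^{2^c}$, where $c\equiv1\pmod{k_i}$ and $c\equiv0\pmod{k_l}$ for $l\ne i$. ∎

For a polynomial $f$ and $i<t$, define $f^{(i)}$ by applying $\sigma_i$ to the coefficients and substituting $x_i^2$ for $x_i$. On the grid we have $f^{(i)}(z)=\sigma_i(f(z))$. Hence $f$ and $f^{(i)}$ have the same zeros in $G$.

**Lemma 3.3.** *If $f$ is irreducible and involves both $x_i$ and another variable, then $f$ does not divide $f^{(i)}$.*

*Proof.* Passing to $f^{(i)}$ doubles the degree in $x_i$ and preserves the degree in every other variable. A quotient would thus be a nonconstant polynomial in $x_i$ alone, with some root $c$. Then $x_i-\sigma_i^{-1}(c^2)$ would divide $f$, which is impossible. ∎

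## 4 The Decoding Algorithm

> **Algorithm 1: Decoding a moment sketch**
>
> **Data:** the moment sketch $Y$ of shape $(2m_1-1,\dots,2m_t-1)$.
>
> **Result:** an array $\hat X$.
>
> 1. Form $H=(Y_{e+e'})$, with rows and columns indexed by $0\le e_i,e'_i<m_i$.
> 2. Let $\hat Z$ be the set of $z\in G$ for which $v(z)$ lies in the column space of $H$.
> 3. Solve $\sum_{z\in\hat Z}\hat X(z)v(z)=(Y_e)_{0\le e_i<m_i}$, and set $\hat X=0$ outside $\hat Z$.

The algorithm uses only Gaussian elimination. Its number of field operations and zero tests is polynomial in $|G|$ and the sketch size.

**Lemma 4.1.** *Let $Z$ be the support of $X$. If $Z\cup\{z\}$ is $\mathbf m$-independent for every $z\in G$, then Algorithm 1 returns $X$.*

*Proof.* Let $E$ have columns $v(z)$, $z\in Z$. Then $H=E\,\mathrm{diag}(X|_Z)\,E^\top$. The diagonal factor is invertible and $E^\top$ is onto, so $H$ and $E$ have the same column space. By hypothesis this space contains $v(z)$ exactly when $z\in Z$. Step 3 then has the unique solution $X$. ∎

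It remains to show that spread sets are independent.

## 5 Sketching Sparse Matrices

### 5.1 An Explicit Sketch

**Lemma 5.1.** *Let $t=2$, let Assumption 3.1 hold, and put $M=m+1$. Suppose that $|Z|<\frac{12}{25}M^2$ and that every row and column contains at most $\frac35M$ points of $Z$. Then $Z$ is $m$-independent.*

The proof, in Appendix B, shows that a small dependent set must crowd onto a curve. Lemma 3.3 limits the number of grid points on such a curve.

**Theorem 5.2.** *Let $1\le j\le p$ and $m=\lceil3\sqrt{jp}\rceil$. On a $p\times p$ grid satisfying Assumption 3.1, every $j$-distributed matrix can be recovered from its $m\times m$ moment sketch in $\mathrm{poly}(p)$ field operations. In particular, this holds for $Y=AXB^\top$ with*
$$A_{ab}=e^{2\pi\mathrm i\,ab/p},\qquad B_{ab}=e^{2\pi\mathrm i\,ab/(p+1)},\qquad 0\le a<m,\quad 0\le b<p .$$

**Remark 5.1.** Real matrices of the same size suffice. Replacing the frequency $a$ by $a-(m-1)/2$ only rescales columns. The set of rows is then closed under conjugation, so an invertible change of rows turns them into sines and cosines.

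The sketches of Guha et al. have entries in $\{0,1\}$ and act on discretized weights. For that setting we use parity-check matrices of binary BCH codes.

**Corollary 5.3.** *For $p\ge2$ there are explicit $\{0,1\}$ matrices $A,B$, each with at most $\lceil3\sqrt{jp}\rceil(\lceil\log_2p\rceil+1)$ rows, such that $X\mapsto AXB^\top$ is injective on all real $j$-distributed matrices. If the entries of $X$ are integers of absolute value less than $2^b$, then $X$ can be recovered in $\mathrm{poly}(p,b)$ bit operations.*

### 5.2 The Smallest Lossless Sketch

If we give up explicitness and efficient decoding, the best size can be found exactly.

**Theorem 5.4.** *Let $1\le j\le p$, and work over $\mathbb R$ or $\mathbb C$. There are $m\times p$ matrices $A,B$ for which $X\mapsto AXB^\top$ is injective on all $j$-distributed matrices if and only if*
$$m\ \ge\ \min\Big\{p,\ \max\big\{4j,\ \lceil\sqrt{2jp}\,\rceil\big\}\Big\}.$$
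*In that case almost every pair $A,B$ works.*

For $p\ge8j$ the condition reads $m^2\ge2jp$. Any linear sketch needs $2jp$ measurements, so the two-sided structure costs nothing beyond rounding. The side in Theorem 5.2 is within a factor of about $2.12$ of this optimum. The proof, in Appendix D, counts the possible kernel matrices one rank at a time.

## 6 Sketching Sparse Tensors

In higher order, a support might concentrate on a variety of any dimension and degree. The key lemma says that it suffices to check flats.

**Lemma 6.1.** *There is an integer $\gamma_t$ with the following property. Under Assumption 3.1, if $Z\subset G$ is $n$-spread, then every irreducible variety $V\subset K^t$ satisfies*
$$|Z\cap V|\le\gamma_t\,\deg V\cdot n^{\dim V}.$$

To prove it, we take the variety on which $Z$ is densest in a suitably weighted sense. If it is not a flat, it differs from one of its twists, and comparing the two yields a still denser variety. Appendix C gives the details and deduces the following uncertainty principle.

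**Theorem 6.2.** *There is an integer $c_t$, depending only on $t$, such that every $\mathbf n$-spread subset of a Fourier grid is $c_t\mathbf n$-independent.*

*Equivalently, let $q_1,\dots,q_t$ be pairwise coprime, and let $X\ne0$ be a function on $\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_t}$ whose Fourier transform vanishes on a box with sides $c_tn_i$. Then some flat with free set $I$ contains more than $\prod_{i\in I}n_i$ nonzeros of $X$.*

The position of the box is irrelevant, since modulating $X$ preserves its support. We can now state our main result.

**Theorem 6.3.** *Choose pairwise coprime $q_i\ge p_i$ and positive integers $n_i$. Let $F_i$ be the $4c_tn_i\times p_i$ matrix with entries $e^{2\pi\mathrm i\,ab/q_i}$. Algorithm 1 recovers $X$ from $(F_1\otimes\dots\otimes F_t)X$ whenever the support of $X$ is $\mathbf n$-spread.*

*In particular, it recovers $X$ whenever any Kronecker sketch of shape $\mathbf n$ is injective on the arrays supported in $\operatorname{supp}X$.*

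*Proof.* Adding one point to an $\mathbf n$-spread set gives a $2\mathbf n$-spread set. Apply Theorem 6.2 and then Lemma 4.1 with $\mathbf m=2c_t\mathbf n$. The last claim follows from Lemma 3.1. ∎

For example, consider $p\times\dots\times p$ tensors with at most $j\le p$ nonzeros in each slice obtained by fixing one index. Theorem 6.3 recovers all of them from a sketch of side $O_t(\max\{j,(jp)^{1/t}\})$. Lemma 3.1 shows that both terms are necessary.

## 7 Conclusion

Lossless sketching of pruned layers needs neither randomness nor a logarithmic overhead. With coprime Fourier lengths, the only obstruction to recovery, up to a constant in the sketch dimensions, is a flat with too many nonzeros. That obstruction applies to every Kronecker sketch. It remains open whether efficient decoding is possible at the exact threshold of Theorem 5.4.

**Limitations.** Over $\mathbb R$ and $\mathbb C$ we assume exact arithmetic and, unlike Dasarathy et al., give no guarantee under noise. Our proof gives $c_t=t^{O(t^3)}$, which we have not optimized. An injective recoding preserves the number of possible models, so these results do not by themselves improve a generalization bound based on counting.

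## References

- F. Amoroso and E. Viada. Small points on a subvariety of a torus. *Duke Math. J.*, 2009.
- D. I. Bernstein, G. Blekherman and R. Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.
- F. Beukers and C. J. Smyth. Cyclotomic points on curves. *Number Theory for the Millennium I*, 2002.
- J. Brakensiek, M. Dhar, J. Gao, S. Gopi and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778, 2024.
- M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France*, 1989.
- M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.*, 1999.
- E. Chattopadhyay, N. Ringach and N. Spooner. Product expansion of random codes via analytic techniques. arXiv:2610.02512, 2026.
- Y. Chen, M. M.-Y. Huang, Y. Liu and E.-C. Tang. Cubical sheaf complexes with constant expansion with applications to asymptotically good qLTCs. arXiv:2609.28028, 2026.
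- G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.
- B. Diederichs, M. N. Kolountzakis and E. Papageorgiou. How many Fourier coefficients are needed? arXiv:2107.10348, 2021.
- J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 1965.
- W. Gay and F. G. Jeronimo. Asymptotically good quantum locally testable codes. arXiv:2609.20780, 2026.
- O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496, 2026.
- E. K. Guha, P. Dubey and X. Huo. Generalization bounds for magnitude-based pruning via sparse matrix sketching. arXiv:2305.18789, 2023.
- M. Krivelevich, A. Lew and P. Michaeli. Minimum degree conditions for graph rigidity. arXiv:2412.14364, 2024.
- S. Kunis, T. Peter, T. Römer and U. von der Ohe. A multivariate generalization of Prony's method. arXiv:1506.00450, 2015.
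- U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. *Ann. Sc. Norm. Super. Pisa*, 2020.
- R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Math.*, 1992.
- I. Reider. Vector bundles of rank 2 and linear systems on algebraic surfaces. *Ann. of Math.*, 1988.
- G. Scheja and U. Storch. Über Spurfunktionen bei vollständigen Durchschnitten. *J. Reine Angew. Math.*, 1975.
- M. N. Walsh. The polynomial method over varieties. *Invent. Math.*, 2020.
- H. Wiebe. Über homologische Invarianten lokaler Ringe. *Math. Ann.*, 1969.

## Appendix A: Algebraic Tools

For $S\subset K^t$, let $h_S(d)$ be the dimension of the space of restrictions to $S$ of polynomials of total degree at most $d$. Let $\mathrm{cl}_d(S)$ be the common zero set of the polynomials of degree at most $d$ that vanish on $S$. Then $h_{\mathrm{cl}_d(S)}(d)=h_S(d)$. The degree of a union of distinct irreducible varieties of equal dimension is the sum of their degrees.

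We use the following published results, all valid in every characteristic.

- **Bézout.** Coprime bivariate polynomials of bidegrees $(a,b)$ and $(a',b')$ have at most $ab'+a'b$ common zeros. If $V$ is irreducible and $f$ does not vanish identically on $V$, the components of $V\cap\{f=0\}$ have dimension $\dim V-1$ and total degree at most $\deg f\cdot\deg V$.
- **Chardin (1989).** If $V$ is irreducible of dimension $k$, then $h_V(\nu)\le\deg V\binom{\nu+k}{k}$.
- **Wiebe (1969).** Let $z$ be an isolated common zero of $f_1,\dots,f_t$ in $K^t$, and write $f_i=\sum_lD_{il}\,(x_l-z_l)$. Then $\det D\notin(f_1,\dots,f_t)$ in the local ring $\mathcal O_z$.
- **Edmonds (1965).** Let $\Gamma$ be a positive integer. If every subset $S$ of a finite family of vectors satisfies $|S|\le\Gamma\operatorname{rank}S$, the family splits into $\Gamma$ independent sets.

The next two lemmas are versions of results of Scheja and Storch (1975) and Chardin and Philippon (1999). We prove the forms we need.

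**Lemma A.1.** *Let $S$ be a finite set of isolated common zeros of $f_1,\dots,f_t$ in $K^t$. Every function on $S$ is the restriction of a polynomial of degree at most $\sum_i(\deg f_i-1)$. If $t=2$ and the bidegrees are $(a,b)$ and $(a',b')$, this polynomial can be taken to have degree less than $\max(a,a')$ in $x_1$ and less than $b+b'$ in $x_2$.*

*Proof.* Introduce new variables $y_1,\dots,y_t$ and set
$$D_{il}=\frac{f_i(y_1,\dots,y_{l-1},x_l,\dots,x_t)-f_i(y_1,\dots,y_l,x_{l+1},\dots,x_t)}{x_l-y_l},\qquad\Theta=\det D .$$
Then $f_i(x)-f_i(y)=\sum_lD_{il}(x_l-y_l)$. View $\Theta$ as a polynomial in $y$ with coefficients in $K[x]$. These coefficients obey the total degree bound, because row $i$ of $D$ has degree less than $\deg f_i$. For $t=2$, the first column of $D$ lowers the degree in $x_1$. The second column is free of $x_1$ and lowers the degree in $x_2$. This gives the bidegree bounds.

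The finite-dimensional algebra $R=\prod_{z\in S}\mathcal O_z/(f_1,\dots,f_t)$ is a quotient of $K[x]$ and maps onto $K^S$. It suffices to show that the coefficients of $\Theta$ span $R$.

By Cramer's rule, $(x_l-y_l)\Theta=0$ in $R\otimes_KR$. Hence
$$\theta:R^*\to R,\qquad \theta(\lambda)=(1\otimes\lambda)\Theta,$$
is a map of $R$-modules. If its kernel were nonzero, it would contain a simple submodule. Such a submodule is spanned by a functional killed by a maximal ideal, that is, by evaluation at some $z\in S$. Then $\Theta(x,z)=0$ in $R$, contradicting Wiebe's theorem. So $\theta$ is injective, and therefore onto. ∎

**Lemma A.2.** *Let $W$ be a zero set of polynomials of degree at most $d$, where $d\ge1$. Let $T$ be a union of $k$-dimensional irreducible components of $W$. With $\kappa=t!\,(t(t+1))^t$, we have*
$$h_T(\nu)\ge\deg T\binom{\nu-td+k}{k}\quad\text{for }\nu\ge td,\tag{1}$$
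$$\deg T\cdot d^k\le\kappa\,h_T(d).\tag{2}$$

*Proof.* Choose general affine-linear forms $\ell_1,\dots,\ell_k$. Their zero set $\Lambda$ meets $T$ transversally in a set $S$ of $\deg T$ smooth points, each lying on only one component of $W$.

Successively choose $t-k$ general linear combinations of the equations of $W$. No positive-dimensional irreducible subvariety of $\Lambda$ through a point of $S$ lies in $W$. So each combination lowers the local dimension at every point of $S$. Together with the $\ell_i$, they form a system of $t$ equations in which the points of $S$ are isolated. Lemma A.1 gives polynomials $g_z$ of degree at most $td$ that equal $1$ at $z$ and $0$ on $S\setminus\{z\}$.

The products $g_z\ell^u$, for $z\in S$ and $|u|\le\nu-td$, are linearly independent on $T$. Indeed, given a nontrivial combination with coefficients $c_{z,u}$, choose $c_{z,u}\ne0$ with $|u|$ minimal. The $\ell_i$ are local parameters of $T$ at $z$, and the coefficient of $\ell^u$ in the expansion of the combination there is $c_{z,u}$. This proves (1).

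For (2), put $s=\lfloor d/t\rfloor+1$. Every monomial of degree at most $(t+1)d$ has the form $x^{su}x^r$ with $0\le r_i<s$ and $0\le u_i<t(t+1)$. Since $\deg x^r\le d$, we obtain
$$h_T((t+1)d)\le(t(t+1))^t\,h_T(d).$$
Now apply (1) with $\nu=(t+1)d$, and use $\binom{d+k}k\ge d^k/t!$. ∎

## Appendix B: Matrix Sketching Proofs

### B.1 Proof of Lemma 5.1

Suppose $Z$ is dependent. After shrinking it, we have a nonempty $Z$ and a nowhere zero function $X$ on $Z$ such that
$$\sum_{z\in Z}X(z)g(z)=0\quad\text{whenever }g\text{ has degree less than }m\text{ in each variable.}\tag{3}$$

The polynomials of bidegree at most $(m,\lfloor m/2\rfloor)$ form a space of dimension at least $M^2/2>|Z|$. So a nonzero one vanishes on $Z$. Choose such an $f$, of bidegree $(a,b)$, with $s=a+b$ minimal. Note that $s\ge1$.

We claim that every $g$ of bidegree at most $(m,m-b)$ vanishing on $Z$ is a multiple of $f$. Otherwise $f_0=\gcd(f,g)$ is a proper divisor of $f$, say of bidegree $(a_0,b_0)$. By minimality, the set $Z'=\{z\in Z:f_0(z)\ne0\}$ is nonempty. The coprime polynomials $f/f_0$ and $g/f_0$ vanish on it. Lemma A.1 gives a polynomial $u$ that is nonzero at exactly one point of $Z'$, with degrees less than $m-a_0$ and $m-2b_0$. Then $f_0u$ violates (3), which proves the claim.

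Counting dimensions in bidegree $(m,m-b)$ now gives
$$|Z|\ge M(M-b)-(M-a)(M-2b)=Ms-2ab.\tag{4}$$
The right side equals $M^2/2-2(M/2-a)(M/2-b)$. Since $b<M/2$ and $|Z|<M^2/2$, we get $a<M/2$, and so $s<M$.

By (4) we also have $|Z|\ge Ms-s^2/2$. This expression increases on $[0,M]$ and equals $\frac{12}{25}M^2$ at $s=\frac45M$. Therefore
$$s<\tfrac45M\qquad\text{and}\qquad|Z|\ge s(M-s/2)>\tfrac35Ms .$$

On the other hand, consider an irreducible factor $f'$ of $f$, of bidegree $(a',b')$, and put $s'=a'+b'$. If $a'b'=0$, it defines a row or column and contains at most $\frac35Ms'$ points of $Z$. Otherwise Lemma 3.3 shows that $f'$ is coprime to $f'^{(1)}$, which has bidegree $(2a',b')$ and the same grid zeros. By Bézout, the number of these zeros is at most
$$3a'b'\le\tfrac34s'^2\le\tfrac35Ms'.$$
Summing over the factors gives $|Z|\le\frac35Ms$, a contradiction. ∎

### B.2 Proof of Theorem 5.2

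If $m\ge p$, we simply invert two Vandermonde matrices. Otherwise put $\tau=\sqrt{jp}$. Then $3\tau<p$, so $j<\tau/3$ and $\tau>3$.

Let $m'=\lceil m/2\rceil$ and $M=m'+1\ge\frac32\tau+1$. The support of $X$ with one point added has at most $\tau^2+1<\frac{12}{25}M^2$ points. It has at most $j+1\le\frac35M$ points in each row and column. By Lemma 5.1 it is $m'$-independent. Since $2m'-1\le m$, Lemma 4.1 applies.

The displayed matrices come from a Fourier grid, because $\gcd(p,p+1)=1$. ∎

### B.3 Proof of Corollary 5.3

Let $k=\lceil\log_2p\rceil$, and choose $p$ nodes in each of $\mathbb F_{2^k}$ and $\mathbb F_{2^{k+1}}$. Form the two Vandermonde matrices with $\lceil3\sqrt{jp}\rceil$ rows. Obtain $A$ and $B$ by replacing each entry by its column of coordinates in an $\mathbb F_2$-basis.

For an integer matrix $X$, bilinearity shows that $AXB^\top\bmod2$ determines the moment sketch of $X\bmod2$. Theorem 5.2, run in $\mathbb F_{2^{k(k+1)}}$, recovers the $\{0,1\}$ matrix $X_0=X\bmod 2$. We then know the sketch of $(X-X_0)/2$, whose support lies in that of $X$. After $b+1$ rounds we know $X$ modulo $2^{b+1}$, and hence $X$.

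For real injectivity, let $Z_1,Z_2$ be $j$-distributed supports. A nonzero matrix over $\mathbb F_2$ supported in $Z_1\cup Z_2$ is the difference of two distinct $j$-distributed matrices, so its sketch is nonzero. The corresponding columns of $A\otimes B$ are thus independent modulo $2$, and therefore over $\mathbb R$. ∎

## Appendix C: Tensor Sketching Proofs

### C.1 Twisting a Variety

**Lemma C.1.** *Let Assumption 3.1 hold, and let $V$ be an irreducible variety that is not a flat. There is an irreducible variety $V^*\ne V$ of the same dimension such that $V\cap G\subset V^*$ and $\deg V^*\le2^t\deg V$.*

*Proof.* For $i<t$, define $\Phi_i(x)=\sigma_i^{-1}(x_1,\dots,x_i^2,\dots,x_t)$, with $\sigma_i^{-1}$ applied to every coordinate. This map fixes $G$ pointwise.

Squaring one coordinate is a finite morphism, and field automorphisms preserve irreducibility, dimension and degree. So $\Phi_i(V)$ is an irreducible variety of dimension $k=\dim V$. Moreover, $k$ general hyperplanes pull back to quadrics that meet $V$ in finitely many points. Bézout gives $\deg\Phi_i(V)\le2^k\deg V$. It remains to find an $i$ with $\Phi_i(V)\ne V$.

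Suppose $\Phi_i(V)=V$. We claim that either $x_i$ is constant on $V$, or $V$ is a union of lines in direction $i$. If neither holds, then in the function field $K(V)$ the element $x_i$ is nonconstant and algebraic over the other coordinates. Choose a minimal set $J$ of other coordinates over which it is algebraic. Then $J$ is nonempty and algebraically independent.

The closure of the projection of $V$ to the coordinates $\{i\}\cup J$ is therefore a hypersurface. Its irreducible equation $f$ involves $x_i$ and another variable. Since $f$ vanishes on $\Phi_i(V)$, the polynomial $f^{(i)}$ vanishes on $V$. Hence $f$ divides $f^{(i)}$, contrary to Lemma 3.3. This proves the claim.

If $\Phi_i(V)=V$ for every $i<t$, the claim makes $V$ the product of a flat in $K^{t-1}$ and an irreducible closed subset of $K$. Then $V$ is a flat, which we excluded. ∎

### C.2 Proof of Lemma 6.1

We may assume $Z\ne\emptyset$. Define constants
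$$\beta=2^t+1,\qquad L_1=2^t\kappa\beta+1,\qquad L_2=\beta t^2+1,\qquad L=L_1L_2 .$$
Put $d_k=L^{t-k}n$ for $1\le k\le t$, and $\lambda_k=d_1\cdots d_k$, with $\lambda_0=1$. For an irreducible variety $V$, set
$$\rho(V)=\frac{|Z\cap V|}{\lambda_{\dim V}\,\deg V}.$$
A point of $Z$ has $\rho=1$, and $\rho$ takes only finitely many values that are at least $1$. So some $V$ maximizes $\rho$.

If $V$ is a flat, then $\rho(V)\le1$ because $Z$ is $n$-spread. The lemma then follows with $\gamma_t=L^{t(t-1)/2}$.

Suppose instead that $V$ is not a flat, so that $k=\dim V$ satisfies $1\le k<t$. Take $V^*$ from Lemma C.1. Put $T=V\cup V^*$ and $d=L_1d_{k+1}$. Note that $\deg T\le\beta\deg V$.

*Step 1: both $V$ and $V^*$ are components of $\mathrm{cl}_d(T)$.* Otherwise one of them lies in a component $U$ of dimension $l>k$. In either case $U$ contains $Z\cap V$. By (2) and Chardin's bound,
$$\deg U\cdot d^l\le\kappa\,h_U(d)\le\kappa\,h_T(d)\le\kappa\beta\deg V\cdot(2d)^k<L_1\deg V\cdot d^k .$$
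Also $\lambda_l/\lambda_k\le d_{k+1}^{\,l-k}\le d^{\,l-k}/L_1$. Hence $\lambda_l\deg U<\lambda_k\deg V$. This gives $\rho(U)>\rho(V)$, a contradiction.

*Step 2: some polynomial of degree less than $d_k$ vanishes on $V^*$ but not on $V$.* Let $\nu=d_k-1=L_2d-1$. By Step 1 we may apply (1) to $T$:
$$h_T(\nu)\ge\deg T\binom{\nu+k}k\Big(1-\frac t{L_2}\Big)^k>\deg T\binom{\nu+k}k\Big(1-\frac1\beta\Big).$$
We have $(1-1/\beta)\deg T\ge\deg T-\deg V=\deg V^*$. So Chardin's bound gives $h_T(\nu)>h_{V^*}(\nu)$, and the required polynomial $f$ exists.

*Step 3: cutting $V$.* The set $Z\cap V$ lies in $V^*$, and hence in $V\cap\{f=0\}$. The components of this intersection have dimension $k-1$ and total degree at most $\nu\deg V$. By the maximality of $\rho(V)$,
$$|Z\cap V|\le\rho(V)\,\lambda_{k-1}\,\nu\deg V<\rho(V)\,\lambda_k\deg V=|Z\cap V| .$$
This contradiction shows that $V$ is a flat. ∎

### C.3 Proof of Theorem 6.2

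*Equal sides.* Let $Z$ be $n$-spread, and put $\Gamma=(t+1)\kappa\gamma_t$. For $S\subset Z$, let $T_k$ be the union of the $k$-dimensional components of $\mathrm{cl}_n(S)$. Lemma 6.1 and (2) give
$$|S|\le\sum_{k=0}^t\gamma_t\deg T_k\cdot n^k\le\gamma_t\kappa\sum_{k=0}^th_{T_k}(n)\le\Gamma\,h_S(n).$$
Identify each point with its evaluation functional on polynomials of degree at most $n$. Then $h_S(n)$ is the rank of $S$. By Edmonds' theorem, $Z$ splits into $\Gamma$ linearly independent parts.

Fix $z\in Z$, and let $S$ be one of the parts, with $z$ removed if present. We claim that some polynomial of degree at most $n+1$ vanishes on $S$ but not at $z$. This is clear if $z$ is outside the span of $S$. Otherwise $z$ has a unique expansion in $S$, and we choose $z'\in S$ with nonzero coefficient. Then $z$ is outside the span of $S\setminus\{z'\}$, so a polynomial of degree at most $n$ vanishes there but not at $z$. Multiplying it by an affine-linear form that vanishes at $z'$ but not at $z$ proves the claim.

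The product of these polynomials over all parts has degree at most $\Gamma(n+1)<3\Gamma n$. It vanishes on $Z\setminus\{z\}$ but not at $z$. Hence $Z$ is $3\Gamma n$-independent.

*Arbitrary sides.* Put $c_t=6\Gamma$. Suppose $X$ has $\mathbf n$-spread support and its moments $Y_e$ vanish whenever $0\le e_i<c_tn_i$. We show that $X=0$.

Write $\mu_q$ for the group of $q$-th roots of unity, and extend $X$ by zero to $\prod_i\mu_{q_i}$. For a sufficiently large integer $n$, there are distinct primes $w_i\in[n/(2n_i),\,n/n_i]$, none dividing $q_1\cdots q_t$. The numbers $w_iq_i$ are pairwise coprime, so $\prod_i\mu_{w_iq_i}$ is a Fourier grid. On it define
$$\tilde X(u)=X(u_1^{w_1},\dots,u_t^{w_t}).$$
A flat with free set $I$ contains at most $\prod_{i\in I}w_in_i\le n^{|I|}$ nonzeros of $\tilde X$. So the support of $\tilde X$ is $n$-spread.

Summing over the fibers of the power map shows that the moment $\sum_u\tilde X(u)u^e$ is zero unless $w_i$ divides $e_i$ for every $i$. In that case it equals $w_1\cdots w_t\,Y_{(e_1/w_1,\dots,e_t/w_t)}$. If $e_i<3\Gamma n$, then $e_i/w_i<c_tn_i$. Thus the moment sketch of $\tilde X$ of side $3\Gamma n$ vanishes. The first part gives $\tilde X=0$, and so $X=0$. ∎

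## Appendix D: Proof of Theorem 5.4

Put $\Delta=2j$. By König's edge-coloring theorem, the differences of $j$-distributed matrices are exactly the $\Delta$-distributed matrices. Injectivity therefore means that no nonzero $\Delta$-distributed matrix has zero sketch. The case $m\ge p$ is immediate, so assume $m<p$.

### D.1 Necessity

We use the two-block obstruction of Brakensiek et al. (2024, Example 1.4). Suppose $m<2\Delta$. There are nonzero vectors $u\in\ker A$ and $v\in\ker B$, each with at most $m+1\le2\Delta$ nonzeros. Write $u=u_1-u_2$ with disjoint supports of size at most $\Delta$ and $u_1\ne0$. Write $v=v_1-v_2$ in the same way. Then $u_1v_1^\top-u_2v_2^\top$ is nonzero and $\Delta$-distributed, and its sketch is zero.

So injectivity forces $m\ge2\Delta$, and in particular $\Delta<p$. There is then a support with exactly $\Delta$ positions in each row and column. Injectivity on it forces $m^2\ge\Delta p$.

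### D.2 Sparse Matrices of a Given Rank

**Lemma D.1.** *The complex $\Delta$-distributed $p\times p$ matrices of rank $r$ form a constructible set of dimension at most $\Delta r(2-r/p)$.*

*Proof.* It suffices to fix a pattern in which row $i$ is supported in a set $N_i$, with $|N_i|\le\Delta$ and each column in at most $\Delta$ of these sets. Every subspace $V\subset\mathbb C^p$ satisfies
$$\sum_i\dim(V\cap\mathbb C^{N_i})\le\Delta\dim V.\tag{5}$$
Indeed, $V$ projects injectively onto some set $P$ of $\dim V$ coordinates, and the $i$-th term is at most $|P\cap N_i|$.

Given a matrix of rank $r$, partition its rows into blocks $J_1,J_2,\dots$, as in the principal partition of a matroid. At step $a$, choose a nonempty set $J_a$ of remaining rows minimizing $\theta_a=r_a/|J_a|$, where $r_a$ is the rank that $J_a$ adds to the earlier blocks. Since $J_a\cup J_{a+1}$ was a candidate at step $a$, we have $\theta_1\le\theta_2\le\dots\le1$.

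Let $V_a$ be the span of the first $a$ blocks. For $i\in J_a$ put $w_i=\dim(V_a\cap\mathbb C^{N_i})$, and let $W_a=\sum_{i\in J_a}w_i$.

Scan the blocks in order, and scan each block in order of decreasing $w_i$. Keep a row whenever it increases the rank. The kept rows form a basis $S$ of the row space. By the minimality of $\theta_a$, at least a fraction $\theta_a$ of every initial segment of $J_a$ is kept. Summation by parts shows that the kept rows of $J_a$ have total weight at least $\theta_aW_a$.

By (5), $W_1+\dots+W_a\le\Delta(r_1+\dots+r_a)$ for every $a$. The numbers $1-\theta_a$ are nonnegative and nonincreasing. A second summation by parts and the Cauchy–Schwarz inequality give
$$\sum_{i\notin S}w_i\le\sum_a(1-\theta_a)W_a\le\Delta\sum_a\Big(r_a-\frac{r_a^2}{|J_a|}\Big)\le\Delta\Big(r-\frac{r^2}p\Big).$$

There are finitely many possibilities for the data $(J_a)$, $S$ and $(w_i)$. For fixed data, the rows in $S$ vary in dimension at most $\Delta r$, and they determine every $V_a$. Each remaining row $i$ then lies in a space of dimension $w_i$. Adding these dimensions proves the lemma. ∎

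### D.3 Sufficiency

Assume $m\ge2\Delta$ and $m^2\ge\Delta p$, and work over $\mathbb C$. Fix a matrix $X$ of rank $r\ge1$. After changes of basis, the equation $AXB^\top=0$ becomes $A'B'^\top=0$, where $A'$ and $B'$ are $m\times r$ blocks of the transformed matrices. The solutions with $\operatorname{rank}A'=k$, where $k\le\min(m,r)$, have codimension
$$(m-k)(r-k)+mk=mr-k(r-k).$$
So the full solution set has codimension at least $c(r)$, where $c(r)=mr-r^2/4$ for $r\le2m$ and $c(r)=m^2$ for $r\ge2m$.

We claim that $\Delta r(2-r/p)\le c(r)$. For $r\ge2m$, the left side is at most $\Delta p\le m^2$. For $r\le2m$, since $1/p\ge\Delta/m^2$, it suffices to show that
$$2\Delta-\frac{\Delta^2r}{m^2}\le m-\frac r4 .$$
Both sides are affine in $r$. At $r=0$ the inequality says $2\Delta\le m$. At $r=2m$ it says $(m-2\Delta)^2\ge0$. This proves the claim.

Consider the triples $(X,A,B)$ in which $X$ is $\Delta$-distributed of rank $r$ and $AXB^\top=0$. By Lemma D.1 and the claim, they form a constructible set of dimension at most $2mp$. Every nonempty fiber of the projection to $(A,B)$ has dimension at least one, because $X$ can be rescaled. The image therefore has dimension less than $2mp$.

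Taking the union over $r$, all pairs $(A,B)$ that fail to be injective lie in a proper algebraic subset of $\mathbb C^{2mp}$. This subset has measure zero in $\mathbb C^{2mp}$, and its real points have measure zero in $\mathbb R^{2mp}$. ∎
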